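# Near-Linear Neuron Complexity of Piecewise Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every continuous piecewise linear function is a ReLU network, but the number of neurons it requires is poorly understood. For a function with $q$ convex pieces, the best general upper bound is $O(q^2)$, while the best lower bound is linear. Starting from the fan-shaped functions that Fan, Lai and Wang used to trade width for depth, we reduce the upper bound to $O(q\log^2 q)$ in two settings. First, the bound holds for arbitrary convex pieces in every fixed dimension. Second, it holds with an absolute constant in all dimensions when the function bends across every interface between pieces. There it is optimal up to the factor $\log^2q$. Both representations are exact on the whole space. The case of unbounded dimension with many flat interfaces remains open.

## 1. Introduction

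ReLU networks compute exactly the continuous piecewise linear functions (Arora et al., 2018). The depth needed for this is now known: two hidden layers suffice (Brunck et al., 2026; Zimmermann, 2026). The size is another matter. Early bounds were exponential in the number $q$ of convex pieces (He et al., 2020). Chen, Garudadri and Rao (2022) lowered them to $O(q^2)$ neurons, independently of the input dimension $d$. Zanotti (2025) obtained a linear bound in the plane. To our knowledge, no subquadratic bound was known even for $d=3$.

Two obstacles stand in the way. 1) (Interfaces) Already in $\mathbb R^3$, all $q$ pieces can be pairwise adjacent. A small network cannot afford one neuron per interface, so it must decide which interfaces to inspect. 2) (Exactness) Such decisions are discontinuous, whereas every neuron is continuous. A steep ramp imitates a decision only outside a thin set.

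Our starting point is the fan-shaped function of Fan, Lai and Wang (2020). With $\sigma(u)=\max\{0,u\}$, we use it in the form

$$\sigma\Big(u-\mu\sum_i\sigma(v_i)\Big).\tag{1}$$

It passes a nonnegative signal $u$ when all $v_i\le0$ and suppresses it when some $v_i\ge u/\mu$. Those authors used it to localize affine functions with a number of neurons independent of the accuracy, at the price of an error on a set of small measure. We use it both to route signals and to remove this error.

Our main contribution is a near-linear exact representation from two perspectives, summarized in Table 1. In the first, the network inspects only logarithmically many rows and columns of a table of separating hyperplanes. In the second, it checks all pieces at once, using the order of their affine functions.

**Table 1.** Neurons for the exact representation of a function with $q$ convex pieces.

| Result | Setting | Neurons |
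|---|---|---|
| Chen et al. (2022) | any $d$ | $O(q^2)$ |
| Zanotti (2025) | $d=2$ | $O(q)$ |
| **Theorem 1** | any fixed $d$ | $O_d(q\log^2q)$ |
| **Theorem 2** | any $d$, with $e$ flat hyperplanes | $O(q\log^2q)+e$ |
| Proposition 3 | $d=q$, $e=0$ | at least $q-1$ |

Several of our tools come from earlier studies. We use the sorting networks of Ajtai, Komlós and Szemerédi (1983), the linear programming algorithm of Clarkson (1995), and Adleman's (1978) way of fixing random choices. Our pruning by medians follows the spirit of Megiddo (1983), and our treatment of scales that of Frank and Tardos (1987). Eliminating rows and columns is familiar from saddle point search (Bienstock et al., 1991). Storing $N^2$ numbers among $N$ neurons is standard in approximation theory (see, e.g., Daubechies et al., 2022).

## 2. Near-Linear Representation by Fan-Shaped Functions

### 2.1 Preliminaries

**Definition 1.** A *network* is a sequence of neurons, each applying $\sigma$ to an affine function of the input and of earlier neurons. Its outputs are affine functions of the input and the neurons. Its *size* is the number of neurons, and its *depth* is the length of the longest chain of neurons.

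Shortcuts are thus allowed; Section 4 removes them. One neuron $\sigma(u-v)$ yields both $\max\{u,v\}$ and $\min\{u,v\}$. By Ajtai et al. (1983), $q$ numbers can be sorted by $O(q\log q)$ such comparators in depth $O(\log q)$.

**Definition 2.** A continuous function $f:\mathbb R^d\to\mathbb R$ has *$q$ convex pieces* if $\mathbb R^d$ is a union of closed convex sets $P_1,\dots,P_q$ and $f$ equals an affine function $f_m$ on each $P_m$.

The pieces may overlap, and the $f_m$ may repeat. Pieces with empty interior can be discarded, so we assume there are none, and that $q\ge2$. Throughout, we write

$$y_m=f_m(x),\qquad F=f(x),\qquad n=d+2,$$

and let $z_1\le\dots\le z_q$ be the sorted values $y_m$. The number $F$ is one of these values.

**Definition 3.** A *gauge* for $f$ is a network with input $(x,t)\in\mathbb R^{d+1}$ and outputs $G_+,G_-$ such that, for some constant $K\ge1$ and all inputs,

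$$\frac{\sigma(t-F)}K\le G_+\le\sigma(t-F),\qquad \frac{\sigma(F-t)}K\le G_-\le\sigma(F-t).\tag{2}$$

A gauge reports on which side of $F$ a guess $t$ lies, and roughly how far away it is. This is enough to recover $F$ exactly, at a cost independent of $K$.

**Proposition 1.** *If $f$ has a gauge of size $S$ and depth $L\ge1$, then $f$ is computed by a network of size $O((S+q)\log q)$ and depth $O(L\log q)$.*

**Proof.** Sort the $y_m$. We maintain an interval $I=[a,b]$ containing $F$, starting from $[z_1,z_q]$. In each round, put $\ell=b-a$ and compute

$$W_r=\sigma\big(\ell-K\sigma(a-z_r)-K\sigma(z_r-b)\big),\qquad C_r=\sum_{i\le r}W_i,\qquad C=C_q .$$

The point of $I$ nearest to $z_r$ is $\hat z_r=z_r+\sigma(a-z_r)-\sigma(z_r-b)$. Our guess is a sum of fan-shaped functions:

$$t=\hat z_1+\sum_{r<q}\sigma\big(\hat z_{r+1}-\hat z_r-6\,\sigma(C_r-C/2)\big).\tag{3}$$

Apply the gauge to $(x,t)$ and define $I'=[a',b']$ by

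$$a'=\max\{a,\;t-KG_++G_-\},\qquad b'=\min\{b,\;t-G_++KG_-\}.$$

By (2), $F\in I'\subseteq I$, and the length of $I'$ satisfies $\ell'\le K(G_++G_-)$. A round uses $S+O(q)$ neurons and has depth $L+O(1)$.

For $\ell>0$, give $z_r$ the weight

$$W_r/\ell=\sigma\big(1-K\operatorname{dist}(z_r,I)/\ell\big),$$

and let $\Phi(I)=C/\ell$ be the total weight. No weight increases when the interval shrinks. Since some $z_r$ equals $F$, we have $1\le\Phi(I)\le q$. We claim that

$$\ell'>0\quad\Longrightarrow\quad\Phi(I')\le\tfrac23\Phi(I).\tag{4}$$

Let $r_1$ be the first index with $C_r>C/2$, and $r_2$ the first with $C_r\ge2C/3$. Each summand of (3) lies between $0$ and $\hat z_{r+1}-\hat z_r$. It equals the upper value for $r<r_1$. It vanishes for $r\ge r_2$, where the subtracted term is at least $C\ge\ell$. Hence

$$a\le\hat z_{r_1}\le t\le\hat z_{r_2}\le b .$$

If $\ell'>0$, then $t\ne F$, and there are two cases.

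- Suppose $F<t$. Every $z_r\ge t$ has distance at least $G_+\ge\ell'/K$ from $I'$, so its new weight is zero. Every $z_r<t$ has $\hat z_r<t$, because $a\le F<t$, and therefore $r<r_2$. These indices carry less than two thirds of the old weight.
- Suppose $F>t$. In the same way, every $z_r\le t$ loses its weight, and every $z_r>t$ has $r>r_1$. These indices carry less than half of the old weight.

This proves (4). After more than $\log_{3/2}q$ rounds, a positive length would force $\Phi<1$. So the interval is $\{F\}$, and we output its left endpoint. ∎

### 2.2 Motivating Example

Suppose each piece is a polyhedron $P_m=\{x: h_{mj}(x)\le0\text{ for all }j\}$. For large $\mu$, the penalty in (1) gives

$$f(x)=\max_m\Big(f_m(x)-\mu\sum_j\sigma(h_{mj}(x))\Big).$$

This formula spends one neuron on each entry of a $q\times q$ table of hyperplanes.

A single row of the table is much cheaper. Let $\theta\in\{0,1\}^q$ be the indicator vector of the desired row. From the $q(d+1)$ signals $\theta_m\cdot(x,1)$, a linear map produces all entries of that row, and linear maps cost no neurons.

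The trouble is that the bits $\theta_m$ are discontinuous in $x$. However, a bit can be written exactly in a unit that vanishes where the bit jumps:

$$\rho\cdot\mathbf 1[u>0]=\min\{\rho,\sigma(u)\}\qquad\text{whenever }0\le\rho\le|u|.$$

We will run an entire discrete computation in such a unit. Its answer is then too faint to select $F$ directly, but a few such answers make a gauge.

### 2.3 Exact Representation in a Given Dimension

**Theorem 1.** *Every function $f:\mathbb R^d\to\mathbb R$ with $q$ convex pieces is computed exactly by a network of size*

$$\big(O(n^5q)+n^{O(n)}\sqrt q\,\big)\log^2q$$

*and depth $O(n^3\log^2q)$, where $n=d+2$. In particular, $O_d(q\log^2q)$ neurons suffice in every fixed dimension.*

The proof is given in Appendix A. Its key step is to discard the guess $(x,t)$ and keep only the signs of the numbers $t-y_m$. From these signs, the network builds a substitute point on the same side of the graph of $f$. Only finitely many substitutes occur, so fan-shaped functions route them without error.

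**Remark 1.** No regularity of the pieces is required. They need not meet face to face, and their shapes affect only the weights. The size is $q^{1+o(1)}$ whenever $d=o(\log q/\log\log q)$.

## 3. Near-Linear Representation Extended to Arbitrary Dimensions

### 3.1 Preliminaries

In this section, the pieces have disjoint interiors. Each is then a polyhedron. Indeed, separate $P_m$ from every other piece by a half-space. The interior of the intersection of these half-spaces misses all other pieces, so the intersection equals $P_m$.

**Definition 4.** An *interface* is a $(d-1)$-dimensional intersection $P_m\cap P_j$. It is *flat* if $f_m=f_j$. A *flat hyperplane* is a hyperplane containing a flat interface, and $e$ denotes their number.

For example, $e=0$ when the maximal linear regions of $f$ are convex and are taken as the pieces.

**Proposition 2 (Hoffman, 1952).** *For a nonempty polyhedron $P=\{x:h_1(x)\le0,\dots,h_s(x)\le0\}$ with affine $h_i$, there is a constant $c_0$ such that $\operatorname{dist}(x,P)\le c_0\max_i\sigma(h_i(x))$ for all $x$.*

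The following dimension argument is standard (compare Safran et al., 2023).

**Proposition 3.** *The function $\max\{x_1,\dots,x_q\}$ has $q$ convex pieces and $e=0$. Every network computing it has at least $q-1$ neurons.*

**Proof.** Its pieces are the sets where a given coordinate is largest. With at most $q-2$ neurons, the input weight vectors have a common kernel of dimension at least two. Choose $v$ in this kernel with unequal coordinates. All neurons are constant on the line $\mathbb Rv$, so the output is affine on it. The maximum, however, has a kink at the origin. ∎

### 3.2 Motivating Example

An interface that is not flat lies in a hyperplane $y_j=y_m$. There may be about $q^2$ of these. If $y_m$ is replaced by a common guess $t$, then the $q$ neurons $\sigma(t-y_j)$ serve all pieces at once.

It is tempting to combine this with the formula

$$f\overset{?}{=}\max_m\ \min\{f_j: f_j\ge f\text{ on }P_m\},$$

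but the formula can fail. Take $f=\min\{0,\,1+2|x_1|-x_2\}$, with $\{x_2\le0\}$ as one piece. Of the three affine functions of $f$, only $0$ dominates $f$ on this piece. Its term therefore exceeds $f$ wherever $f<0$.

We use the common guess only to estimate the distance $|t-F|$. To find the side, we then test all pieces to a tolerance much finer than that distance.

### 3.3 Dimension-Free Representation

**Lemma 1.** *Fix sets $B_1,\dots,B_q\subseteq\{1,\dots,q\}$. There is a network of size $O(q\log q)$ and depth $O(\log q)$ that maps $y\in\mathbb R^q$ and $\rho\ge0$ to numbers $\beta_m\ge0$ such that*

1. *$\beta_m=0$ if $y_j\le y_m$ for all $j\in B_m$;*
2. *$\beta_m\ge\rho$ if $y_j\ge y_m+q\rho$ for some $j\in B_m$.*

**Proof.** Sort $y$, put $\Lambda=q+1$, and compute

$$\psi(z_r)=\sum_{i<r}\Lambda^i\min\{z_{i+1}-z_i,\ \rho\}.$$

This defines a nonnegative, nondecreasing, $\Lambda^q$-Lipschitz function on the set of values $z_r$.

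To obtain the $\psi(y_j)$ in their original order, traverse the sorting network backwards. Consider a comparator with inputs $u,v$ and outputs $w\le w'$. The Lipschitz bound gives

$$\psi(u)=\psi(w)+\min\{\psi(w')-\psi(w),\ \Lambda^q\sigma(u-v)\},$$

and $\psi(v)=\psi(w)+\psi(w')-\psi(u)$. So each comparator is undone by one more neuron. Now set

$$\beta_m=\sigma\Big(\sum_{j\in B_m}\psi(y_j)-q\,\psi(y_m)\Big).$$

Property 1 follows because $\psi$ is nonnegative and nondecreasing. For property 2, we may assume $\rho>0$. There is then an index $i$ with $y_m\le z_i<z_{i+1}\le y_j$ and $z_{i+1}-z_i\ge\rho$. Hence $\psi(y_j)\ge\Lambda^i\rho$, whereas $q\,\psi(y_m)\le(\Lambda^i-\Lambda)\rho$. ∎

**Theorem 2.** *Suppose $f:\mathbb R^d\to\mathbb R$ has $q$ convex pieces with disjoint interiors and $e$ flat hyperplanes. Then $f$ is computed exactly by a network of size $O(q\log^2q)+e$ and depth $O(\log^2q)$. The implied constants are absolute.*

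**Proof.** Every facet of a piece contains an interface. Therefore

$$P_m=\{x:\ y_j\ge y_m\ (j\in A_m),\quad y_j\le y_m\ (j\in B_m),\quad h(x)\le0\ (h\in D_m)\}.$$

Here $A_m$ and $B_m$ are index sets not containing $m$, and each $h\in D_m$ is an equation of a flat hyperplane. Since $\sigma(-h)=\sigma(h)-h$, all sums $\gamma_m=\sum_{h\in D_m}\sigma(h(x))$ are obtained from $e$ neurons. We compute these once.

Let $v_m$ be the largest of $\gamma_m$, the numbers $y_m-y_j$ for $j\in A_m$, and the numbers $y_j-y_m$ for $j\in B_m$. The function $f-f_m$ is Lipschitz and vanishes on $P_m$. By Proposition 2, there is $c\ge1$ such that

$$|y_m-F|\le c\,v_m\qquad\text{for all }m\text{ and }x.\tag{5}$$

*Estimating the distance.* With $O(q)$ neurons and depth $O(\log q)$, compute

$$U=\min_m\Big(|t-y_m|+\gamma_m+\sum_{j\in A_m}\sigma(t-y_j)+\sum_{j\in B_m}\sigma(y_j-t)\Big).$$

If $x\in P_m$, the $m$-th expression is at most $q|t-F|$. For every $m$, it is at least both $|t-y_m|$ and $v_m$. Thus (5) gives $|t-F|\le2cU$. The number $\rho=U/(2cq^2)$ consequently satisfies

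$$\frac{|t-F|}{4c^2q^2}\le\rho\le\frac{|t-F|}{2cq}.\tag{6}$$

*Finding the side.* Lemma 1 gives numbers $\beta_m$ for $y$ and the sets $B_m$. Applied to $-y$ and the sets $A_m$, it gives numbers $\alpha_m$. Form the fan-shaped functions

$$\chi_m=\sigma(\rho-\alpha_m-\beta_m-\gamma_m).$$

If $x\in P_m$, then $\chi_m=\rho$. Conversely, $\chi_m>0$ implies $v_m<q\rho$, and then $|y_m-F|<|t-F|/2$ by (5) and (6). Every such $y_m$ lies on the same side of $t$ as $F$. Put

$$G_\pm=\frac1q\sum_m\min\big\{\chi_m,\ \sigma(\pm(t-y_m))\big\}.$$

If $t>F$, then $G_-=0$ and $\rho/q\le G_+\le\rho$. The case $t<F$ is symmetric, and both outputs vanish at $t=F$. By (6), we have a gauge with $K=4c^2q^3$. Apart from the $e$ shared neurons, it has size $O(q\log q)$ and depth $O(\log q)$. Proposition 1 completes the proof. ∎

**Remark 2.** By Proposition 3, the worst-case size for functions with $q$ convex maximal linear regions lies between $q-1$ and $O(q\log^2q)$.

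**Remark 3.** The term $e$ can be dropped whenever some continuous function $g$, affine on the same pieces, has no flat interface. For all but finitely many $\lambda$, both terms of $f=(f+\lambda g)-\lambda g$ then have $e=0$.

## 4. Discussions

**Networks Without Shortcuts.** Suppose a network of size $N$ and depth $L$ reads its input only through $s$ affine functions. Forwarding each value as $\sigma(u)-\sigma(-u)$ gives an ordinary layered network with $O((N+s)L)$ neurons. Our networks read only the $y_m$ and, in Theorem 2, the $\gamma_m$. In the layered model of Chen et al. (2022), the two theorems therefore give $O_d(q\log^4q)$ and $O(q\log^4q)+e$ neurons.

**Neurons and Weights.** Our bounds count neurons. The connections are dense, so we claim no subquadratic bound on the number of weights. The weights also depend on the geometry of $f$ and can be large.

**Remaining Cases.** We do not obtain a near-linear bound when both the dimension and the number of flat hyperplanes are large. Nor do we claim that the exponent one is optimal in a fixed dimension, since Proposition 3 uses $d=q$.

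## 5. Conclusion

The quadratic number of interfaces between $q$ convex pieces does not force a quadratic number of neurons. We have shown that $O(q\log^2q)$ neurons suffice in every fixed dimension, and uniformly in the dimension when the linear regions are convex. In both results, fan-shaped functions turn rough comparisons into an exact representation.

## Appendix A. Proof of Theorem 1

**The sketch of proof:** We define a Boolean function that records the side of the graph of $f$. Lemma 2 turns a network for this function into a gauge. Lemma 3 constructs such a network, and Proposition 1 finishes the argument.

Define $a_j\in\mathbb R^n$ by $\langle a_j,(x,t,1)\rangle=t-f_j(x)$. When $t$ differs from all $y_j$, the *sign vector* of $(x,t)$ is $s=(\mathbf 1[t>y_j])_{j\le q}$. Let $\mathcal S$ be the set of sign vectors that occur. They label the cells of an arrangement of at most $q$ hyperplanes in $\mathbb R^{d+1}$, so

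$$|\mathcal S|\le(q+1)^{n-1}.\tag{7}$$

Each cell is convex, and $t-f(x)$ does not vanish on it. Hence $\mathbf 1[t>F]=\varphi(s)$ for a function $\varphi:\mathcal S\to\{0,1\}$.

**Lemma 2.** *If a network of size $S$ and depth $L$ computes $\varphi$ on $\mathcal S$, then $f$ has a gauge of size $O(n(S+q)+q\log q)$ and depth $O(L+\log q)$.*

**Proof.** *Constructing a probe.* Multiply every bias of the given network, including the output bias, by a new input $\rho$. By positive homogeneity, the new network maps $(\rho s,\rho)$ to $\rho\varphi(s)$ for $\rho\ge0$ and $s\in\mathcal S$.

Given a number $\tau$, feed it $\rho(\tau)=\min_j|\tau-y_j|$ and the numbers $\min\{\rho(\tau),\sigma(\tau-y_j)\}$. With $S+O(q)$ neurons, we obtain

$$E(\tau)=\rho(\tau)\,\mathbf 1[\tau>F].$$

This also holds when $\rho(\tau)=0$, since all inputs then vanish. Because $F$ is one of the $y_j$, we have $0\le E(\tau)\le\sigma(\tau-F)$.

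*Counting scales.* Choose $\kappa\ge4$ with the following property: whenever some $a_j$ is a linear combination of a linearly independent family of the $a_i$, the absolute values of the coefficients sum to at most $\kappa$. There are only finitely many such relations.

Sort the numbers $\sigma(t-y_j)$ as $u_1\ge\dots\ge u_q$, set $u_{q+1}=0$, and compute

$$\nu_r=\sigma(u_r-\kappa u_{r+1}),\qquad r=1,\dots,q.$$

If $\nu_r>0$, then the vector $a_j$ belonging to $u_r$ is not in the span of the vectors belonging to the positive $u_i$ with $i>r$. Otherwise we would have $u_r\le\kappa u_{r+1}$. The vectors belonging to positive $\nu_r$ are therefore linearly independent, and at most $n$ of the $\nu_r$ are positive.

*Placing the probes.* By a second sorting, extract the $n$ largest values $\nu^{(1)},\dots,\nu^{(n)}$, padding with zeros if necessary. Set

$$G_+=\frac1n\sum_{i=1}^nE\big(t-\nu^{(i)}/2\big).$$

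Then $0\le G_+\le\sigma(t-F)$. Suppose $t-F=u_{r_0}>0$, and let $r\ge r_0$ be the first index with $u_r>2\kappa u_{r+1}$. It exists because $u_{q+1}=0$, and it satisfies

$$\frac{t-F}{(2\kappa)^q}\le u_r\le t-F,\qquad \frac{u_r}2\le\nu_r\le u_r .$$

The number $\tau=t-\nu_r/2$ is among the probed values, and $\tau>F$. Every $t-y_j$ is either at least $u_r$ or at most $u_{r+1}\le u_r/8$, while $t-\tau\in[u_r/4,u_r/2]$. Hence $E(\tau)\ge u_r/8$, and

$$G_+\ge\frac{t-F}{8n(2\kappa)^q}.$$

We obtain $G_-$ by the same construction for $-f$ and $-t$. The Boolean function of $-f$ is $s\mapsto1-\varphi(\mathbf 1-s)$. ∎

**Lemma 3.** *The function $\varphi$ is computed on $\mathcal S$ by a network of size $(O(n^4q)+n^{O(n)}\sqrt q)\log q$ and depth $O(n^3\log q)$.*

**Proof.** *Building blocks.* We use affine maps, thresholds $\mathbf 1[u>0]$, and switches $\theta v$ with $\theta\in\{0,1\}$. Since $\mathcal S$ is finite, every signal takes finitely many values. For large $\mu$, the following identities therefore hold on all values that occur:

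$$\mathbf 1[u>0]=\sigma(\mu u)-\sigma(\mu u-1),$$

$$\theta v=\sigma\big(v-\mu(1-\theta)\big)-\sigma\big(-v-\mu(1-\theta)\big).$$

From these we build two operations of constant depth.

- A *draw* takes $O(q)$ nonnegative weights, with partial sums $C_j$ and total $C$, and a constant $\xi\in[0,1)$. It returns $\theta_j=\mathbf 1[C_j>\xi C]-\mathbf 1[C_{j-1}>\xi C]$, using $O(q)$ neurons. For uniformly random $\xi$, this is the indicator vector of an index chosen proportionally to its weight. If $C=0$, it is the zero vector.
- A *lookup* multiplies a signal $v$ by the entry of a fixed table at a drawn index. Arrange the table as a square array $(c_{ik})$, and let $\theta',\theta''$ be the row and column sums of $\theta$. The product is $\sum_k\theta''_k\big(\sum_i c_{ik}(\theta'_iv)\big)$, which takes $O(\sqrt q)$ switches.

We choose the constants $\xi$ independently at random, and then fix values that work for all $s\in\mathcal S$. The constant $\mu$ is chosen last.

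*Step 1: Constructing a substitute point.* Put $b_0=(0,\dots,0,1)$ and $b_j=(2s_j-1)a_j$. Since $s\in\mathcal S$, the system

$$\langle b_j,p\rangle\ge1,\qquad j=0,\dots,q,\tag{8}$$

is feasible. For a nonempty collection $R$ of its constraints, let $p(R)$ be the feasible point of least Euclidean norm.

By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem, a point feasible for $R$ equals $p(R)$ exactly when it is a nonnegative combination of linearly independent tight constraint vectors from $R$. Call such a family a *basis* of $R$. It has at most $n$ members and the same optimum as $R$.

Following Clarkson (1995), start with unit weights on the constraints. In each round, draw a sample $R$ of $r=6n^2$ constraints, compute $p(R)$, and double the weights of the constraints it violates.

To compute $p(R)$, consider each nonempty set of at most $n$ sample positions. Let $B$ be the matrix whose rows are their vectors, and form

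$$\Delta=\det(BB^\top),\qquad\lambda=\operatorname{adj}(BB^\top)\mathbf 1,\qquad\tilde p=B^\top\lambda .$$

This set is a basis exactly when $\Delta>0$, $\lambda\ge0$, and $\langle b,\tilde p\rangle\ge\Delta$ for all sampled $b$. In that case $\tilde p=\Delta\,p(R)$.

Altogether these quantities have $n^{O(n)}$ monomials, of degree $O(n)$ in the sampled coordinates. We evaluate each monomial by successive lookups in the tables of coordinates of the $a_j$ and $b_0$, with switches for the signs. Thresholds and switches then select the first basis. Each $\langle a_j,\tilde p\rangle$ is a fixed linear function of $\tilde p$, so all violations are found with $O(q)$ more neurons. A round has size $O(n^2q)+n^{O(n)}\sqrt q$ and depth $O(n)$.

We now bound the number of rounds. Among $r+1$ independent draws, deleting one outside a chosen basis does not change the optimum. So at most $n$ draws are violated by the optimum of the others. By symmetry, the expected fraction of the weight violated by $p(R)$ is at most $n/(r+1)\le1/(6n)$. After $T$ rounds, the expected total weight is thus at most $(q+1)\exp(T/(6n))$.

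Fix a basis $B^*$ of (8). If $p(R)$ satisfies $B^*$, then it equals $p(B^*)$, because its norm is no larger. Consequently, if all $T$ rounds fail to solve (8), some member of $B^*$ has weight at least $2^{T/n}$. By Markov's inequality, this has probability at most

$$(q+1)\exp\big(T/(6n)\big)\,2^{-T/n}\le(q+1)\exp\big(-T/(2n)\big).$$

Take the least integer $T>2n^2\ln(q+1)$. By (7), one choice of the constants $\xi$ succeeds for every $s\in\mathcal S$.

Add the vectors $\tilde p$ of the successful rounds, using switches. The sum $p=p(s)$ satisfies $\langle b_j,p\rangle>0$ for all $j$. It is therefore a positive multiple of some $(x',t',1)$, where $(x',t')$ has sign vector $s$.

*Step 2: Locating the substitute point.* For each pair $m,m'$, the convex sets

$$\{(x,t):x\in P_m,\ t\le f(x)\},\qquad\{(x,t):x\in P_{m'},\ t\ge f(x)\}$$

have nonempty disjoint interiors. Choose a nonzero linear form $h_{mm'}$ in $(x,t,1)$ that is nonnegative on the first set and nonpositive on the second.

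Add one small generic constant vector to all the finitely many $p(s)$. This preserves the strict inequalities of Step 1 and makes all entries of the matrix $(h_{mm'}(p))$ nonzero.

If $\varphi(s)=0$, the row of a piece containing $x'$ is entirely positive. If $\varphi(s)=1$, the column of such a piece is entirely negative.

Initially all rows and columns are live. In each round, draw a live row and a live column, uniformly and independently. Delete the columns with a positive entry in the drawn row, and the rows with a negative entry in the drawn column. As in Section 2.2, the drawn row is the fixed linear function

$$\Big(\sum_m h_{mm'}(\theta_mp)\Big)_{m'\le q}$$

of $nq$ switched signals, and likewise for the column. A round therefore has size $O(nq)$ and constant depth.

An entirely positive row or an entirely negative column is never deleted. Hence, once one of the two live sets is empty,

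$$\varphi(s)=\mathbf 1[\text{some column is live}].$$

Suppose both sets are nonempty, and let $\pi$ be the fraction of positive entries in the live submatrix. The expected surviving fractions of rows and columns are $\pi$ and $1-\pi$. They are independent, because they depend on different draws. The product of the two set sizes thus shrinks in expectation by the factor $\pi(1-\pi)\le1/4$.

After $T'$ rounds, both sets are nonempty with probability at most $q^24^{-T'}$. By (7), for some $T'=O(n\log q)$, one choice of the draws works for all $s\in\mathcal S$. Adding the costs of the two steps proves the lemma. ∎

**Proof of Theorem 1.** Lemmas 2 and 3 give a gauge of size $(O(n^5q)+n^{O(n)}\sqrt q)\log q$ and depth $O(n^3\log q)$. Proposition 1 turns it into a network for $f$ with the stated size and depth. ∎
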